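\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\title{Mean-Field Stability Generically Implies Geometric Ergodicity of\\ Constant Stepsize Stochastic Approximation with\\ Finite-State Decision-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

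\begin{document}
\maketitle

\begin{abstract}
We ask whether stability of the mean-field ODE is enough to make constant stepsize stochastic approximation (SA) with decision-dependent Markovian noise ergodic. The noise takes finitely many values, and its kernel is smooth in the parameter, with a fixed irreducible and aperiodic support. The update map is smooth, Lipschitz, and has at most sublinear outward drift. The answer is no for some update maps, but yes for almost every one, in the sense of prevalence in $C^\infty$. For such a map and almost every small stepsize $\alpha$, the joint process converges geometrically to a unique stationary law, which has a differentiable density. Outside a set of stepsizes whose measure near zero vanishes faster than any power, the rate is at least $c\alpha/\log^2(1/\alpha)$, which is optimal up to the logarithm. The result holds in every dimension and for arbitrarily sensitive kernels. It includes recursions in which two runs fed with the same data separate exponentially.
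\end{abstract}

\section{Introduction}

Constant stepsize stochastic approximation (SA) with decision-dependent noise is the recursion
\begin{equation}\label{eq:sa}
\theta_{k+1}=\theta_k+\alpha\, g(\theta_k,X_{k+1}),\qquad X_{k+1}\sim P_{\theta_k}(X_k,\cdot).
\end{equation}
It seeks a root $\theta^*\in\R^d$ of the mean field $\bar g(\theta):=\E_{X\sim\pi_\theta}[g(\theta,X)]$, where $\pi_\theta$ is the invariant law of $P_\theta$. The iterates keep fluctuating, so their bias and asymptotic variance are defined through a stationary law of the joint process $Z_k=(\theta_k,X_k)$. This presupposes that the stationary law is unique and that the process approaches it.

Hadavi, Mou, Samsonov and Wai \cite{HMSW} proved geometric ergodicity of $Z_k$ under a conditional monotonicity assumption and an upper bound on the sensitivity of $P_\theta$ to $\theta$. They speculated that this bound is comparable to exponential stability of the ODE $\dot\theta=\bar g(\theta)$, which Allmeier and Gast \cite{AG} assume in their study of finite-state noise. We ask whether stability of the ODE is by itself sufficient.

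The difficulty is visible in the Jacobian of the mean field. On a finite state space $\X$,
\begin{equation}\label{eq:jac}
\nabla\bar g(\theta^*)=A+\bar\Lambda,\qquad A:=\sum_x\pi_{\theta^*}(x)\,g'(\theta^*,x),\qquad \bar\Lambda:=\sum_x g(\theta^*,x)\,\nabla\pi_{\theta^*}(x)^\top .
\end{equation}
Here $\bar\Lambda$ is the kernel response that appears in the bias analysis of \cite{HMSW}. The ODE is governed by $A+\bar\Lambda$, whereas the distance between two runs fed with the same data is governed by $A$ alone. When the stability comes from the response, $A$ can have unstable eigenvalues, as it does for policy gradient with large costs (Example~\ref{ex:pg}). A contraction argument is then unavailable. So is a Doeblin argument based on densities, since $\theta_k$ takes only finitely many values.

We work with finite-state noise and smooth data (Assumptions~\ref{ass:kernel}--\ref{ass:ode}). Our contributions are as follows.
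\begin{itemize}[leftmargin=*,noitemsep]
\item For \emph{almost every} update map (Definition~\ref{def:ae}) and almost every small $\alpha$, stability of the ODE implies geometric ergodicity from every initial point (Theorem~\ref{thm:main}). Nothing is assumed about $A$ or about the sensitivity of the kernel. The statement is false for \emph{every} update map (Example~\ref{ex:lattice}).
\item For these maps, and outside a superpolynomially small set of stepsizes, the rate is at least $c\alpha/\log^2(1/\alpha)$, with a prefactor independent of $\alpha$.
\item The main tool shows that a generic nonlinearity smooths the law of the iterates, although the noise is discrete (Theorem~\ref{thm:fourier}). It also gives the stationary law a $C^s$ density, for any prescribed $s$ and almost every sufficiently small $\alpha$.
\end{itemize}

\paragraph{Related Work.}
For decision-independent noise, ergodicity is obtained from contraction in \cite{DDB,HZCX} and from a minorization condition in \cite{YBVE}. Small-stepsize limits of the stationary law are studied in \cite{W26,ZX26}. With finite $\X$, \eqref{eq:sa} is an iterated function system with place-dependent probabilities, whose classical theory assumes contraction on average \cite{Norman,BDEG}. De Simoi and Liverani \cite{DL}, and De Simoi, Fernando and Fleming-V\'azquez \cite{DFF}, treat contracting and expanding slow directions in fast-slow maps. Their slow variable is scalar, and the smoothness comes from an expanding circle map with a smooth initial law.

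Our proof borrows several ideas. Smoothness for almost every parameter goes back to Erd\H{o}s's work on Bernoulli convolutions \cite{Erdos}. Generic perturbations are used to obtain absolute continuity by Tsujii \cite{Tsujii}, and to control near-periodic orbits by Kaloshin and Hunt \cite{KH}. The use of bicycle-free graphs is modelled on the analysis of random signings by Mohanty, O'Donnell and Paredes \cite{MOP}, and we manipulate these graphs with Stallings foldings \cite{Stallings}. Exchanging parts of two independent samples is a device from the theory of Gibbs measures \cite{vdB}. We combine it with the shadowing argument of hyperbolic dynamics \cite{Bowen}.

\paragraph{Notation.}
The transition kernel of $Z_k$ is $Q$, and $\E_z$ denotes expectation when $Z_0=z$. Wasserstein distances $W_p$ refer to the metric $\|\theta-\theta'\|+\mathbf 1\{x\ne x'\}$. For a real function $h(\theta,x)$, $\osc h:=\sup h-\inf h$, and $\Lip h$ is the Lipschitz constant in $\theta$, maximized over $x$. The positive constants $c,C$ may change from line to line and never depend on $\alpha$.

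\section{Preliminaries and Problem Setup}

Throughout, $\X$ is finite with $|\X|\ge2$, and the kernel is fixed and satisfies the following.

\begin{assumption}\label{ass:kernel}
The map $\theta\mapsto P_\theta$ is $C^\infty$. The graph $\{(x,y):P_\theta(x,y)>0\}$ does not depend on $\theta$, and it is irreducible and aperiodic.
\end{assumption}

The next two assumptions concern the update map $g\in C^\infty(\R^d\times\X;\R^d)$.

\begin{assumption}\label{ass:g}
The map $g$ is Lipschitz in $\theta$, and $t(g):=\max_x\limsup_{\|\theta\|\to\infty}\langle\theta,g(\theta,x)\rangle/\|\theta\|^2\le0$.
\end{assumption}

\begin{assumption}\label{ass:ode}
All solutions of $\dot\theta=\bar g(\theta)$ converge to a point $\theta^*$, and $\nabla\bar g(\theta^*)$ is Hurwitz.
\end{assumption}

We have $t(g)\le0$ if $g$ is bounded, or if $g$ is a bounded distance from a strongly monotone mean field. Assumption~\ref{ass:ode} is condition (A4) of \cite{AG}.

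To give a meaning to ``almost every $g$'', fix $\varphi\in C^\infty(\R^d)$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $\zeta_0$ and $\zeta_{j,m,x}$ be i.i.d.\ vectors in $\R^d$ with a $C^\infty$ density supported in the unit ball, and let $\zeta_*$ be independent of them and uniform on $[-1,1]$. Set
\begin{equation}\label{eq:eta}
\eta(\theta,x):=\zeta_0+\zeta_*\theta+\sum_{j\ge1}j^{-j}\sum_{m\in\mathbb Z^d}\zeta_{j,m,x}\,\varphi(2^j\theta-m).
\end{equation}
We call $\zeta_0,\zeta_*$ the \emph{affine} coefficients and $\zeta_{j,m,x}$ the \emph{fine} coefficients of level $j$. The double sum and each of its derivatives are bounded by deterministic constants.

\begin{definition}\label{def:ae}
A property holds for \emph{almost every} $g$ if, for every $g_0\in C^\infty(\R^d\times\X;\R^d)$ and every $\sigma>0$, it holds almost surely for $g=g_0+\sigma\eta$.
\end{definition}

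This is prevalence in the sense of Hunt, Sauer and Yorke \cite{HSY}, with an explicit measure. The field $\eta$ is drawn once, before the run, and adds no noise to the recursion. If $g_0$ is Lipschitz with $t(g_0)<0$ and has a strongly monotone mean field, then for small $\sigma$ every realization of $g$ satisfies Assumptions~\ref{ass:g} and~\ref{ass:ode}.

Write $f_x(\theta):=\theta+\alpha g(\theta,x)$. The affine coefficients serve only to prove the next lemma; see Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:reduce}
Let $g=g_0+\sigma\eta$ with $g_0$ Lipschitz. Almost surely, $t(g)\neq0$, and at every root of $\bar g$ the matrix $A$ in \eqref{eq:jac} has no eigenvalue on the imaginary axis. If $t(g)<0$, there are $R,c>0$, which do not depend on the fine coefficients, such that for small $\alpha$,
\begin{equation}\label{eq:ball}
\|f_x(\theta)\|\le e^{-c\alpha}\max\{\|\theta\|,R\}\qquad\text{for all }\theta,x .
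\end{equation}
\end{lemma}

Thus $B:=\{\|\theta\|\le R\}$ is invariant and absorbs every trajectory.

\subsection{Relation to Prior Works}

Allmeier and Gast \cite{AG} assume that the iterates stay in a compact set and derive from Assumption~\ref{ass:ode} an expansion of time-averaged expectations with error $\cO(\alpha^2)$. An estimate of this kind does not decide whether the stationary law is unique for a fixed $\alpha$. Hadavi et al.\ \cite{HMSW} allow compact metric state spaces and treat every update map in their class, with a rate of order $\alpha$. They require $\theta\mapsto P_\theta(x,\cdot)$ to be Lipschitz in $W_2$ with a small constant. On a finite space, $W_2^2$ is comparable to total variation, so that condition forces $P_\theta$ to be constant. Our theorem therefore does not contain theirs. It addresses their speculation in the finite-state setting where (A4) was formulated.

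\section{Ergodicity of the SA Process}

\subsection{Weak Convergence}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:kernel} hold. For almost every $g$, if $g$ satisfies Assumptions~\ref{ass:g} and~\ref{ass:ode}, then there are $\alpha_0,c,C>0$, depending on $g$ and the kernel, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For Lebesgue-almost every $\alpha\in(0,\alpha_0)$, the joint process has a unique invariant law $\upsilon^{(\alpha)}$, and there is $\kappa_\alpha>0$ such that, for every $z=(\theta,x)$ and $k\ge0$,
\begin{equation}\label{eq:main}
W_2\big(\delta_zQ^k,\upsilon^{(\alpha)}\big)\le C(1+\|\theta\|)\,e^{-\kappa_\alpha k}.
\end{equation}
\item One can take $\kappa_\alpha=c\alpha/\log^2(1/\alpha)$ for all $\alpha\in(0,\alpha_0)$ outside a set $\mathcal E$ such that $\mathrm{Leb}(\mathcal E\cap(0,a))=\cO(a^q)$ as $a\downarrow0$, for every $q$.
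\item For each integer $s$ there is $\alpha_s>0$ such that, for almost every $\alpha<\alpha_s$, each measure $\upsilon^{(\alpha)}(\cdot\times\{x\})$ has a $C^s$ density on $\R^d$.
\end{enumerate}
\end{theorem}

The iterates move by $\cO(\alpha)$ per step in $B$, so \eqref{eq:main} with a fixed $C$ forces $\kappa_\alpha=\cO(\alpha)$. Hence (ii) is optimal up to the logarithmic factor. The theorem and the next corollary are proved in Appendix~\ref{app:erg}.

\begin{corollary}\label{cor:clt}
For $g$ and $\alpha$ as in Theorem~\ref{thm:main}(i) and every initial point, $\E[\theta_k]$ converges geometrically to $\bar\theta_\alpha:=\E_{\upsilon^{(\alpha)}}[\theta]$, and $n^{-1/2}\sum_{k<n}(\theta_k-\bar\theta_\alpha)$ converges to a centered Gaussian law that does not depend on the initial point.
\end{corollary}

\subsection{Smoothing by a Generic Nonlinearity}

The following estimate replaces a density assumption on the noise. It does not use Assumption~\ref{ass:ode}.

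\begin{theorem}\label{thm:fourier}
Let Assumption~\ref{ass:kernel} hold. Fix a smooth Lipschitz $g_0$, $\sigma>0$, and affine coefficients with $t(g)<0$. There is $\gamma>0$ such that the following holds for every $\eps\in(0,\gamma/2)$, all sufficiently small $\alpha$, and all $n\ge\log^2(1/\alpha)$. With probability at least $1-2\exp(-n^{2/3})$ over the fine coefficients,
\begin{equation}\label{eq:fourier}
\big|\E_z\big[e^{\mathrm i\langle\xi,\theta_n\rangle}\mathbf 1\{X_n=y\}\big]\big|\le e^{-\gamma n}
\qquad\text{for all } z\in B\times\X,\ y\in\X,\ e^{\eps n}\le\|\xi\|\le e^{\gamma n}.
\end{equation}
\end{theorem}

It is essential that $\gamma$ does not depend on $\eps$ or $\alpha$. The recursion stretches distances by at most $e^{C\alpha n}$, which is negligible against \eqref{eq:fourier}. The proof is in Appendix~\ref{app:fourier}.

\paragraph{Proof Sketch.}
The square of the left side of \eqref{eq:fourier} is a sum over pairs of noise paths. If some bump in \eqref{eq:eta} is used exactly once by a pair, then integrating over its coefficient nearly cancels that term. We show that the other pairs have exponentially small total probability. This follows from a generic property: two short compositions of the maps $f_x^{\pm1}$ nearly fix a common point only if they commute as words.

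By \eqref{eq:fourier}, the law of $Z_n$ is very close to a law with a Lipschitz density. We then run two independent copies and exchange their future noise sequences at the middle time. Since $A$ has no imaginary eigenvalue, an exponentially small change of the initial points produces true trajectories with the exchanged futures. Stability of the ODE puts the two copies within $\cO(\sqrt\alpha)$ of each other, and then the exchange alters the likelihood by only a bounded factor. So a fixed fraction of the initial information is lost in $\cO(\alpha^{-1}\log^2(1/\alpha))$ steps. An induction over scales makes the loss geometric. \hfill$\square$

\subsection{Examples and Remaining Challenges}

\begin{example}[Genericity cannot be omitted]\label{ex:lattice}
Take $d=1$, $\X=\{-1,1\}$, $g(\theta,x)=x$ and $P_\theta(x,y)=(1-y\tanh\theta)/2$. Then $\bar g=-\tanh$, and Assumptions~\ref{ass:kernel}--\ref{ass:ode} hold. On each coset $\theta_0+\alpha\mathbb Z$ the iterates form a positive recurrent birth-and-death chain. So for every $\alpha$ there is a continuum of atomic invariant laws.
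\end{example}

\begin{example}[Policy gradient with costs]\label{ex:pg}
Take $\X=\{-1,1\}$, the policy $P_\theta(x,y)=(1+y\tanh\theta)/2$, and the cost $c_*+y$. The score-function update with weight decay is
$g(\theta,y)=-(c_*+y)(y-\tanh\theta)-\theta$. Its mean field $\bar g(\theta)=\tanh^2\theta-1-\theta$ is strongly monotone and does not depend on $c_*$. In contrast,
\[
A=(c_*+\tanh\theta^*)(1-\tanh^2\theta^*)-1
\]
is positive for large $c_*$. Both facts survive small perturbations. Theorem~\ref{thm:main} applies almost surely to $g+\sigma\eta$ for small $\sigma$, although near $\theta^*$ two runs with the same data move apart.
\end{example}

Theorem~\ref{thm:main} does not certify any particular pair $(g,\alpha)$, and its constants are not explicit. In Example~\ref{ex:lattice} we have $t(g)=0$ and $A=0$. We do not know whether (i) can fail for arbitrarily small stepsizes when $t(g)<0$. For $g(\theta,x)=x-\theta$ with fair independent signs, the stationary law is a Bernoulli convolution, and (iii) is the theorem of Erd\H{o}s \cite{Erdos}.

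\section{Conclusion}

For smooth SA with finite-state decision-dependent noise and at most sublinear outward drift, exponential stability of the mean-field ODE gives geometric ergodicity for almost every update map and almost every small stepsize. For most stepsizes the rate is that of the ODE, up to a constant and a squared logarithm. It remains open to remove the logarithm, to find a checkable substitute for genericity, and to treat general state spaces.

\appendix

\section{Reductions and Averaging Estimates}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:reduce}}

We have $t(g)=t(g_0)+\sigma\zeta_*$, which is almost surely nonzero. If it is negative, then $\langle\theta,g(\theta,x)\rangle\le-c\|\theta\|^2$ for $\|\theta\|\ge R/2$, with $c,R$ independent of the fine coefficients. Since $g$ grows at most linearly, this gives \eqref{eq:ball}.

Now fix the fine coefficients. Let $g_1$ be $g$ without the terms $\sigma\zeta_0+\sigma\zeta_*\theta$, and let $A_1(\theta):=\sum_x\pi_\theta(x)g_1'(\theta,x)$. Consider the set of $(\theta,t)\in\R^{d+1}$ for which $A_1(\theta)+tI$ has an eigenvalue on the imaginary axis. It has finite $\theta$-sections, so it is Lebesgue-null. Its image under the smooth map $(\theta,t)\mapsto(-\bar g_1(\theta)-t\theta,\,t)$ is also null. This image is the set of values of $(\sigma\zeta_0,\sigma\zeta_*)$ for which the claim on $A$ fails. \hfill$\square$

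\subsection{Auxiliary Estimates}

From now on $t(g)<0$, and unless stated otherwise we work on $B\times\X$. We multiply $g_0+\sigma\zeta_0+\sigma\zeta_*\theta$ by a smooth compactly supported cutoff equal to $1$ on $B$, which does not affect the process there. Then $g$ and each of its derivatives are bounded on $\R^d$, uniformly in the fine coefficients. Let $L$ bound $\|g\|$ and $\|g'\|$, and let $\alpha L\le1/2$. Each $f_x$ is a diffeomorphism of $\R^d$, and $f_x^{\pm1}$ are $2$-Lipschitz.

Iterating $\Lip Qh\le(1+L\alpha)\Lip h+C\osc h$ gives
\begin{equation}\label{eq:lip}
\Lip Q^kh\le e^{L\alpha k}\big(\Lip h+Ck\osc h\big).
\end{equation}
By Assumption~\ref{ass:kernel} and compactness of $B$, there is $m_0$ such that $\PP_z(X_{m_0}=y)\ge c$ for all $z,y$. Since $|\X|\ge2$, there is $h_0>0$ such that
\begin{equation}\label{eq:entropy}
\PP_z(X_1=x_1,\dots,X_\ell=x_\ell)\le Ce^{-h_0\ell}\qquad\text{for all }z,\ \ell,\ x_1,\dots,x_\ell .
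\end{equation}

The next lemma is the usual Poisson equation argument \cite{BMP}.

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{ass:ode}, there is a smooth $V$ on $B$ with $c\|\theta-\theta^*\|^2\le V\le C\|\theta-\theta^*\|^2$ and $\langle\nabla V,\bar g\rangle\le-cV$. For small $\alpha$,
\begin{equation}\label{eq:mse}
\E_z\|\theta_k-\theta^*\|^2\le C(e^{-c\alpha k}+\alpha).
\end{equation}
Let $T:=\lceil\alpha^{-1/2}\rceil$ and fix $r'>0$. For small $\alpha$ and every $z$, the empirical law of $X_1,\dots,X_T$ is within $\ell^1$ distance $r'$ of $\pi_{\theta_0}$ with probability at least $1-\alpha^2$.
\end{lemma}

\begin{proof}
The flow $\phi_t$ of the ODE preserves $B$. By compactness and the Hurwitz property, there is $t_1$ with $\|\phi_{t_1}(\theta)-\theta^*\|\le\|\theta-\theta^*\|/2$ on $B$. Take $V(\theta):=\int_0^{t_1}\|\phi_t(\theta)-\theta^*\|^2\,dt$.

The function $u:=\sum_{t\ge1}(P_\theta^tg-\bar g)$ is smooth and satisfies $P_\theta(g+u)=u+\bar g$. Hence $\tilde V:=V+\alpha\langle\nabla V,u\rangle$ satisfies
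\[
Q\tilde V=\tilde V+\alpha\langle\nabla V,\bar g\rangle+\cO(\alpha^2)\le(1-c\alpha)\tilde V+C\alpha^2,
\]
which gives \eqref{eq:mse}. With $\mathbf 1\{\cdot=y\}$ in place of $g$, the same identity shows that $\sum_{k<T}(\mathbf 1\{X_{k+1}=y\}-\pi_{\theta_k}(y))$ is a martingale with bounded increments plus $\cO(1+\alpha T)$. Also $\|\pi_{\theta_k}-\pi_{\theta_0}\|_1\le C\alpha T$ for $k\le T$. Azuma's inequality bounds the failure probability by $C\exp(-cr'^2T)\le\alpha^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fourier}}\label{app:fourier}

In this appendix constants do not depend on the fine coefficients. Since $n\ge\log^2(1/\alpha)$, we have $1/\alpha\le e^{\sqrt n}$, and any inequality valid for large $n$ holds once $\alpha$ is small. Put
\[
a_j:=\sigma j^{-j},\qquad \ell:=\lceil(\log n)^{3/2}\rceil,\qquad \delta:=\exp(-n^{3/4}),\qquad \delta':=\exp(-n^{4/5}).
\]
Extend $x\mapsto f_x$ to a homomorphism $w\mapsto f_w$ on the free group generated by $\X$. A noise path $x_1,\dots,x_k$ is identified with the positive word $x_k\cdots x_1$.

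\subsection{Bicycles}

A \emph{graph} is finite and connected, with oriented edges labelled by $\X$. Loops and multiple edges are allowed, and $|\Gamma|$ is the number of edges. Its \emph{rank} is the rank of its fundamental group. It is \emph{folded} if no two edges with the same label have the same origin or the same terminus. A \emph{bicycle} is a folded graph of rank two in which every degree is at least two.

We use the following facts from \cite{Stallings}. Any graph can be folded by repeatedly identifying two offending edges. This does not increase the rank, and it preserves the group of words read along closed paths at a base vertex. For a folded graph this group is isomorphic to the fundamental group. A label-preserving map from a folded graph is an immersion, that is, it is locally injective. It is then injective on the fundamental group. If it is also surjective on the fundamental group, it is injective, by uniqueness of path lifting.

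A \emph{move} on a bicycle $\Gamma$ glues two distinct vertices and folds. The result $\Gamma'$ is the image of $\Gamma$ under a non-injective immersion. So its degrees are at least two, and its rank is two or three. If the rank is two, the move is complete. If the rank is three, $\Gamma'$ consists of at most six arcs between vertices of degree at least three. We delete the longest arc, keep a component of rank two, and prune its leaves. Such a component exists, because a separating arc leaves two components of positive rank. The result is a bicycle with at most $\frac56|\Gamma|$ edges.

\begin{lemma}\label{lem:moves}
A bicycle with $m$ edges admits at most $C\log^2m$ successive moves.
\end{lemma}

\begin{proof}
The number of edges never increases. It suffices to show that a run $\Gamma_0\to\dots\to\Gamma_t$ of rank-two moves with $|\Gamma_t|>|\Gamma_0|/2$ has length $t\le1+2\log_2m$.

Some edge of $\Gamma_t$ has exactly one preimage in $\Gamma_0$, and hence in each $\Gamma_i$. Delete these edges. What remains of each $\Gamma_i$ has one or two components, each containing exactly one cycle. The induced maps are still surjective, non-injective immersions. At most once do two components map onto one. At any other step, the map is non-injective on some component, so the cycle of that component covers its image at least twice. The product of the cycle lengths then drops by a factor of at least two. This product is at most $m^2$ and never increases.
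\end{proof}

\begin{lemma}\label{lem:free}
With probability at least $1-\exp(-n^{2/3})$, the following property $(\mathsf F_\delta)$ holds: if $\theta\in B$ and two words $u,v$ of length at most $3\ell$ satisfy $\|f_u\theta-\theta\|\le\delta$ and $\|f_v\theta-\theta\|\le\delta$, then $uv=vu$.
\end{lemma}

\begin{proof}
A \emph{$\rho$-realization} of a graph assigns to each vertex $o$ a point $y(o)$ of norm at most $R+6\ell$, such that $\|f_x(y(o))-y(o')\|\le\rho$ for each edge $o\to o'$ with label $x$.

\paragraph{Step 1: Separated realizations are unlikely.}
For $j\ge n^{2/3}$, let $E_j$ be the event that some bicycle with at most $6\ell$ edges has an $a_j^3$-realization whose points are pairwise at least $2^{-j/2}$ apart. We claim that $\PP(E_j)\le e^{-2j}$.

Fix a bicycle, a spanning tree and a root. There are at most $\ell^{C\ell}$ choices. Fix also a point of an $a_j^3$-net of the ball of radius $R+6\ell$. Let $\hat y$ be the unique assignment that sends the root to this point and satisfies the equations of the tree edges exactly. Let $\hat y^\circ$ be the same assignment when level $j$ is set to zero. Then $\|\hat y-\hat y^\circ\|\le C^\ell a_j\le2^{-j}/4$ at every vertex.

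Let $o_i\to o_i'$, with label $x_i$ ($i=1,2$), be the two edges outside the tree. If $E_j$ occurs, then for one of the above choices the points $\hat y^\circ$ are pairwise at least $2^{-j/2}/2$ apart, and
\begin{equation}\label{eq:defect}
\|f_{x_i}(\hat y(o_i))-\hat y(o_i')\|\le C^\ell a_j^3,\qquad i=1,2 .
\end{equation}
Condition on all levels other than $j$, and suppose that $\hat y^\circ$ is so separated. Let $m_i$ be a lattice point nearest to $2^j\hat y^\circ(o_i)$. Whatever the coefficients of level $j$ are, $\varphi(2^j\hat y(o)-m_i)$ equals $1$ if $o=o_i$ and $0$ otherwise. The graph is folded, so the coefficient $\zeta_{j,m_i,x_i}$ enters the equation of the $i$-th edge and of no other edge. Hence these two coefficients are distinct, and $\hat y$ does not depend on them. Given all other coefficients, the $i$-th vector in \eqref{eq:defect} is a constant plus $\alpha a_j\zeta_{j,m_i,x_i}$. Therefore
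\[
\PP(E_j)\le\ell^{C\ell}\,(C\ell/a_j^3)^d\,(C^\ell a_j^2/\alpha)^{2d}\le \ell^{C\ell}e^{2d\sqrt n}a_j^d\le e^{-2j}.
\]

\paragraph{Step 2: Descent through scales.}
Suppose that we glue vertices of a $\rho$-realization that are at distance at most $\rho$, and then fold. Let $D\ge\rho$ bound the diameters of the current classes of identified vertices. A fold merges two classes at distance at most $2D+4\rho$, so the new diameters are at most $8D$. There are at most $6\ell$ folds. Choosing one point from each class therefore gives a $C^\ell\rho$-realization of the folded graph.

Let $S:=\lceil\log^3\ell\rceil$ and $j_s:=\lceil n^{2/3}\rceil\ell^s$ for $0\le s\le S$. Since $j_S=n^{2/3+o(1)}$ and $\ell/\log n\to\infty$,
\[
C^\ell\delta\le a_{j_S}^3,\qquad C^\ell2^{-j_s/2}\le a_{j_{s-1}}^3\quad(1\le s\le S).
\]
With probability at least $1-\exp(-n^{2/3})$, no $E_{j_s}$ occurs. Assume this, and suppose that $(\mathsf F_\delta)$ fails for $u,v$. These words generate a free group of rank two. Folding and pruning the wedge of the two cycles that spell them gives a bicycle with an $a_{j_S}^3$-realization. Since $E_{j_S}$ fails, two of its vertices are within $2^{-j_S/2}$. The move that glues them gives a bicycle with an $a_{j_{S-1}}^3$-realization. Continuing, we make $S$ successive moves, which contradicts Lemma~\ref{lem:moves}.
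\end{proof}

\subsection{Two Independent Paths Have an Isolated Point}

\begin{lemma}\label{lem:isolated}
Fix coefficients for which $(\mathsf F_{\delta/4})$ holds, and run two independent copies of \eqref{eq:sa} from $z\in B\times\X$. Let $c_0:=3^{-d}h_0/5$. With probability at least $1-e^{-c_0n}$, one of the $2n$ points $\theta_0,\dots,\theta_{n-1},\theta'_0,\dots,\theta'_{n-1}$ is more than $\delta'$ away from all the others.
\end{lemma}

\begin{proof}
Pairwise commuting elements of a free group lie in a cyclic subgroup, and a cyclic subgroup has at most $2m+1$ elements of length at most $m$. So at most $6\ell+1$ words of length at most $3\ell$ move a given $\theta\in B$ by at most $\delta/4$. Since $2^{\ell+1}\delta'\le\delta/4$, we obtain two bounds on the number of positive words $w$ of length $\ell$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $y\in\R^d$, at most $C\ell$ of them satisfy $\|f_w\theta-y\|\le\delta'$. Indeed, if $w_0$ is one of them, then each $w_0^{-1}w$ moves $\theta$ by at most $\delta/4$.
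\item At most $C\ell^3$ of them satisfy $\|f_vf_w\theta-f_w\theta\|\le\delta'$ for some positive word $v$ with $1\le|v|\le\ell$. Indeed, there are at most $C\ell$ possible values of $w^{-1}vw$. Each value determines $v$ up to cyclic rotation. Given $v$, it determines $w$ up to the centralizer of $v$, which is cyclic.
\end{enumerate}
Reveal the $2n$ points in the order listed. Call a point \emph{old} if it is within $\delta'$ of an earlier one, and \emph{new} otherwise. Consider a point with time index at least $2\ell$ in its own path, and condition on everything revealed up to $2\ell$ steps before it. Apply (a) to the points at least $\ell$ steps earlier, and (b) to the more recent ones. By \eqref{eq:entropy}, the point is old with conditional probability at most $C(n\ell+\ell^4)e^{-h_0\ell}\le e^{-h_0\ell/2}$.

Suppose that no point is isolated. Then every new point is within $\delta'$ of a later point, which is old. New points are more than $\delta'$ apart, so at most $3^d$ of them are within $\delta'$ of one old point. Thus at least $2n/(1+3^d)$ points are old, and at least $3^{-d}n$ of these have time index at least $2\ell$. Some residue class of positions modulo $2\ell$ contains at least $3^{-d}n/(2\ell)$ of the latter. A union bound over classes and subsets bounds the probability by $2\ell\cdot2^{n/\ell+1}\exp(-3^{-d}h_0n/4)\le e^{-c_0n}$.
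\end{proof}

\subsection{The Second Moment}

Let $j$ be the least integer with $a_j\le e^{-\eps n/3}$, and put $a:=\alpha a_j$. Then $j$ is of order $n/\log n$, and $a\ge e^{-\eps n/2}$. The superscript $\circ$ refers to the system with level $j$ set to zero. For each noise path of length $n$ and all values of level $j$,
\begin{equation}\label{eq:shift}
\max_{k\le n}\|\theta_k-\theta_k^\circ\|\le Cne^{L\alpha n}a_j\le e^{-\eps n/4},\qquad\text{where}\quad e^{-\eps n/4}=o(2^{-j}),\quad 2^{-j}=o(\delta').
\end{equation}
In particular, the probability $p_w$ of a noise path $w$ is at most $2p_w^\circ$. Let $G^\circ$ be the event that the system without level $j$ satisfies $(\mathsf F_{\delta/2})$. Level $j$ changes $f_u$ by at most $C^\ell a_j\le\delta/4$ when $|u|\le3\ell$. So $(\mathsf F_\delta)$ implies $G^\circ$, and $G^\circ$ implies $(\mathsf F_{\delta/4})$ for all values of level $j$.

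Fix $z=(\theta,x)$, $y$ and $\|\xi\|\ge e^{\eps n}$, and let $\hat\mu$ be the expectation in \eqref{eq:fourier}. Condition on all levels other than $j$, assume $G^\circ$, and write $\E_j$ for the expectation over level $j$. We have
\begin{equation}\label{eq:square}
|\hat\mu|^2=\sum_{w,w'}p_wp_{w'}\,e^{\mathrm i\langle\xi,f_w\theta-f_{w'}\theta\rangle},
\end{equation}
where $w,w'$ range over the noise paths of length $n$ that end in $y$ and have positive probability. Call a pair \emph{separated} if one of the $2n$ points $\theta_k^\circ,\theta_k'^{\circ}$, $k<n$, is more than $\delta'/2$ from the others. This notion does not depend on level $j$. By \eqref{eq:shift} and Lemma~\ref{lem:isolated}, the other pairs contribute at most $e^{-c_0n}$ to \eqref{eq:square}.

Consider a separated pair, and suppose by symmetry that the isolated point is $\theta_k^\circ$, on the path $w$. Let $m$ be a lattice point nearest to $2^j\theta_k^\circ$, and fix all coefficients except $\zeta:=\zeta_{j,m,x_{k+1}}$. By \eqref{eq:shift}, the corresponding bump equals $1$ at $\theta_k$ and vanishes at the other $2n-1$ points. So $\theta_0,\dots,\theta_k$ and the second trajectory do not depend on $\zeta$, while
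\[
\theta_{k+1}=\vartheta+a\zeta,\qquad \theta_n=F(\vartheta+a\zeta).
\]
Here $\vartheta$ is a fixed point of $\R^d$, and $F$ is the composition of the remaining maps with $\zeta$ set to zero.

Each map has first derivative $I+\cO(\alpha)$ and higher derivatives $\cO(\alpha)$. By the chain rule and induction on $q$, the matrix $(F')^{-1}$ and the derivatives of $F$ up to order $q+1$ are bounded by $C_qe^{C_q\alpha n}$. Since $\log p_w$ is a sum of $n$ smooth functions of the iterates, the $\zeta$-derivatives of $p_w$ up to order $q$ are at most $C_qn^qe^{C_q\alpha n}p_w$. The phase $\langle\xi,F(\vartheta+a\zeta)\rangle$ has derivative $1$ along the vector field $(aF')^{-1}\xi/\|\xi\|^2$, and $\zeta$ has a smooth compactly supported density. Integrating by parts $q$ times along this field bounds the expectation of the term by
\[
C_qn^qe^{C_q\alpha n}(a\|\xi\|)^{-q}\,p_w^\circ p_{w'}^\circ .
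\]
We have $a\|\xi\|\ge e^{\eps n/2}$. Choose $q\ge4c_0/\eps$ and then $\alpha$ small. Summing over pairs gives $\E_j|\hat\mu|^2\le2e^{-c_0n}$ on $G^\circ$.

Finally, let $\gamma:=c_0/(20d)$. For $\|\xi\|\le e^{\gamma n}$, the Lipschitz constant of $\hat\mu$ in $(\theta,\xi)$ is at most $e^{2\gamma n}/2$, by \eqref{eq:lip}. It thus suffices to have $|\hat\mu|\le e^{-\gamma n}/2$ on an $e^{-3\gamma n}$-net of the range in \eqref{eq:fourier}, which has at most $Ce^{7d\gamma n}$ points. By Chebyshev's inequality, this fails on $G^\circ$ with probability at most $Ce^{(7d+2)\gamma n-c_0n}\le e^{-c_0n/2}$. Together with Lemma~\ref{lem:free}, this proves Theorem~\ref{thm:fourier}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:erg}

For rational $\eps\in(0,\gamma/2)$, let $n_0=n_0(\alpha)$ be the least integer at least $\log^2(1/\alpha)$ such that \eqref{eq:fourier} holds for all $n\ge n_0$. By Theorem~\ref{thm:fourier}, for each small $\alpha$ it is almost surely finite, and
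\[
\PP\big(n_0>\lceil\log^2(1/\alpha)\rceil\big)=\cO(\alpha^q)\qquad\text{for every }q .
\]
Let $\mathcal E$ be the set of small $\alpha$ with $n_0(\alpha)>\lceil\log^2(1/\alpha)\rceil$. By Fubini's theorem, the following holds almost surely for all rational $\eps$: $n_0(\alpha)<\infty$ for almost every small $\alpha$, and $\int_{\mathcal E}\alpha^{-q}\,d\alpha<\infty$ for every $q$. The latter gives $\mathrm{Leb}(\mathcal E\cap(0,a))=\cO(a^q)$.

Fix a realization $g$ with these properties that satisfies Assumptions~\ref{ass:g} and~\ref{ass:ode} and the conclusions of Lemma~\ref{lem:reduce}. From here on, probabilities refer to the SA process. Constants may depend on $g$, but not on $\alpha$ or $n_0$. Put
\[
\beta:=\gamma/(d+4),\qquad\lambda:=(d+2)\eps .
\]
We fix $\eps$ in \eqref{eq:choice} below, and then take $\alpha$ small with $n_0(\alpha)<\infty$.

\subsection{Consequences of Fourier Decay}

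\begin{lemma}\label{lem:smooth}
Let $n\ge n_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item For any initial law on $B\times\X$, one can move $\theta_n$ randomly by at most $e^{-\beta n}$ so that the resulting law is supported in $B\times\X$ and has an $e^{\lambda n}$-Lipschitz density.
\item For each Lipschitz $h:B\times\X\to[0,1]$ there is $v:B\times\X\to[0,1]$ with $\Lip v\le e^{\lambda n}$ and $\|Q^nh-v\|_\infty\le e^{-\beta n}(1+\Lip h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be a fixed smooth even probability density on the unit ball, rescaled to radius $e^{-\beta n}$. Let $\varrho$ be the law of $Z_n$ convolved with $\chi$ in $\theta$. By \eqref{eq:ball}, it is supported in $B\times\X$. Use \eqref{eq:fourier} for $\|\xi\|\le e^{\gamma n}$ and the rapid decay of $\hat\chi$ beyond. This gives
\begin{equation}\label{eq:high}
\int_{\|\xi\|\ge e^{\eps n}}(1+\|\xi\|)\,|\hat\varrho(\xi,y)|\,d\xi\le Ce^{-\gamma n+(d+1)\beta n}\le e^{-2\beta n}.
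\end{equation}
Hence $\Lip\varrho\le Ce^{(d+1)\eps n}\le e^{\lambda n}$, which is (a).

For (b), extend $h$ by zero. Let $\psi$ be a fixed even Schwartz kernel, rescaled so that $\hat\psi=1$ on $\|\xi\|\le e^{\eps n}$. For the initial law $\delta_z$ we have $|Q^nh(z)-\int h\varrho|\le e^{-\beta n}\Lip h$. By \eqref{eq:high}, $\int h\varrho$ is within $e^{-\beta n}$ of $\int h\,(\varrho*\psi)=Q^n(h*\chi*\psi)(z)$. By \eqref{eq:lip}, this function of $z$ has Lipschitz constant at most $Ce^{L\alpha n}(e^{\eps n}+n)\le e^{\lambda n}$. Truncate it to $[0,1]$ to obtain $v$.
\end{proof}

\subsection{Shadowing}

Split $\R^d=E^s\oplus E^u$ into the stable and unstable subspaces of $A$, and write $\theta=\theta^s+\theta^u$. Either subspace may be trivial. Group the steps into \emph{blocks} of length $T=\lceil\alpha^{-1/2}\rceil$, and put $\tau:=\alpha T$. There are $b>0$ and adapted norms in which $(I+\tau A)|_{E^s}$ and $(I+\tau A)^{-1}|_{E^u}$ have norm at most $e^{-2b\tau}$ for small $\tau$.

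Fix a small $r>0$. A noise block is \emph{typical} if its empirical law is within $r$ of $\pi_{\theta^*}$. The composition $F$ of the maps of a typical block satisfies
\begin{equation}\label{eq:block}
F'(\theta)=I+\tau\big(A+\cO(r+\tau)\big),\qquad F''(\theta)=\cO(\tau)\qquad\text{for }\|\theta-\theta^*\|<r .
\end{equation}
Given typical block maps $F_0,\dots,F_{2N-1}$, an orbit $y_{i+1}=F_i(y_i)$ is \emph{tame} if $\|y_i-\theta^*\|<r$ for all $i$. Its \emph{boundary data} are $(y_0^s,y_{2N}^u)$.

\begin{lemma}\label{lem:shadow}
For small $r$ and $\tau$, the following hold uniformly in $N$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A tame orbit is determined by its block maps and its boundary data.
\item Let $\tilde y_0,\dots,\tilde y_{2N}$ lie within $r^2$ of $\theta^*$ and satisfy the orbit equations, except for one jump of size $D\le2r^2$ at index $N$. Then there is a tame orbit with the same boundary data, and $\|y_i-\tilde y_i\|\le CDe^{-b\tau|i-N|}$.
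\item On tame orbits, the map $y_0\mapsto(y_0^s,y_{2N}^u)$ has absolute Jacobian $\prod_iJ_i>0$, with factors that have the following property. If two tame orbits $y,\bar y$ use the same block maps on an interval $I$ of indices, then $\sum_{i\in I}|\log(J_i/\bar J_i)|\le C+C\tau\sum_{i\in I}\|y_i-\bar y_i\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (b), the differences $e_i=y_i-\tilde y_i$ must solve $e_{i+1}=(I+\tau A)e_i+R_i(e_i)$, plus the jump at one index, with $e_0^s=e_{2N}^u=0$. By \eqref{eq:block}, $R_i(0)=0$ and $R_i$ is $C\tau(r+\tau)$-Lipschitz on $\|e\|\le r/2$. Solve for the stable part forward from $0$ and for the unstable part backward from $2N$. In the norm $\sup_ie^{b\tau|i-N|}\|e_i\|$, this linear solution operator has norm at most $C/\tau$, and it maps the jump to a sequence of norm at most $CD$. So we obtain a contraction with constant $C(r+\tau)\le1/2$ on the ball of radius $2CD\le r/2$. This proves (b). The same estimate, without the weight, applied to the difference of two tame orbits proves (a).

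For (c), the image of $E^u$ under the derivative of the first $i$ blocks is the graph of a linear map $S_i:E^u\to E^s$. Write $H=F_i'(y_i)$ in block form. Then $S_0=0$ and
\[
S_{i+1}=(H_{su}+H_{ss}S_i)(H_{uu}+H_{us}S_i)^{-1},\qquad J_i=|\det(H_{uu}+H_{us}S_i)| .
\]
By \eqref{eq:block}, this recursion preserves $\|S_i\|\le1$. For $i\in I$ it gives
\begin{align*}
\|S_{i+1}-\bar S_{i+1}\|&\le e^{-b\tau}\|S_i-\bar S_i\|+C\tau\|y_i-\bar y_i\|,\\
|\log(J_i/\bar J_i)|&\le C\tau\big(\|S_i-\bar S_i\|+\|y_i-\bar y_i\|\big).
\end{align*}
Summing over $I$ proves (c).
\end{proof}

\subsection{Exchanging Futures}

Choose $v_0>0$ so that $U:=\{V\le v_0\}$ lies within $r^2$ of $\theta^*$. Call a block \emph{good} if its empirical law is within $r'$ of $\pi_\theta$, where $\theta$ is the iterate at its start. Along a good block, the iterate moves by $\tau(\bar g(\theta)+\cO(r'+\tau))$, so $V$ increases by at most $\tau(-cV+Cr'+C\tau)$. We can therefore fix $r'$ so small that a good block starting in $U$ is typical and ends in $U$. By \eqref{eq:mse}, there is $t_0$ such that $\PP_z(V(\theta_k)\le v_0/2)\ge3/4$ whenever $\alpha k\ge t_0$. Now fix $\eps$ so that
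\begin{equation}\label{eq:choice}
\lambda(4+8L/b)\le\beta/2,
\end{equation}
and set
\[
N:=\lceil3\lambda n_0/(b\tau)\rceil,\qquad K:=NT,\qquad k_*:=\lceil t_0/\alpha\rceil+n_0+2K .
\]
For small $\alpha$ we have $\alpha k_*\le7\lambda n_0/b$.

\begin{lemma}\label{lem:exchange}
There is $c\in(0,1/2)$ such that the following holds with $p:=ce^{-\alpha n_0}$. If $v:B\times\X\to[0,1]$ and $\Lip v\le e^{\lambda n_0}$, then $\osc Q^{k_*}v\le1-p$, and $\Lip Q^kv\le\frac12e^{\beta n_0/2}$ for all $k\le k_*$.
\end{lemma}

\begin{proof}
The Lipschitz bound follows from \eqref{eq:lip} and \eqref{eq:choice}. Fix $z,z'$. Run the process from each of them for $k_*-2K$ steps, and apply Lemma~\ref{lem:smooth}(a) to the last $n_0$ of these steps. We obtain $e^{\lambda n_0}$-Lipschitz densities $\varrho,\varrho'$, each giving mass at least $3/4$ to $U\times\X$. Reset the clock, and let $\PP$ be the law of two independent trajectories $Z,Z'$ of length $2K$ started from $\varrho,\varrho'$. By the Lipschitz bound,
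\begin{equation}\label{eq:replace}
Q^{k_*}v(z)-Q^{k_*}v(z')\le\E\big[v(Z_{2K})-v(Z'_{2K})\big]+e^{-\lambda n_0}.
\end{equation}

\paragraph{Step 1: The event on which we exchange.}
Let $K_1\le K$ be a multiple of $T$ of order $\alpha^{-1}\log(1/\alpha)$, so large that $e^{-b\alpha K_1}\le\alpha^2$ and that the right side of \eqref{eq:mse} is $\cO(\alpha)$ at $k=K_1$. The score
\[
M_k:=\sum_{l<k}\nabla_\theta\log P_{\theta_l}(X_l,X_{l+1})
\]
is a martingale with bounded increments. Define $M_k'$ likewise, and put
\[
D:=\|\theta_K-\theta_K'\|,\qquad Y:=\alpha\sum_{|k-K|\le K_1}e^{-b\alpha|k-K|}\big(\|M_k-M_K\|+\|M_k'-M_K'\|\big).
\]
Let $G$ be the event on which the following three conditions hold:
\begin{enumerate}[label=(G\arabic*),leftmargin=*,noitemsep]
\item $\theta_0,\theta_0'\in U$, $\varrho(Z_0)\ge c_1$ and $\varrho'(Z_0')\ge c_1$, where $c_1:=(4|\X|\,\mathrm{vol}\,B)^{-1}$;
\item all $4N$ blocks of the two trajectories are good;
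\item $X_K=X_K'$, $D\le C_1\sqrt\alpha$ and $Y\le C_1/\sqrt\alpha$.
\end{enumerate}
Condition (G1) has probability at least $1/4$. Conditionally on any history up to time $K-K_1$, we have $\PP(X_K=X_K')\ge c$ and $\E D^2\le C\alpha$. Also $\E\|M_k-M_K\|\le C|k-K|^{1/2}$, so $\E Y\le C/\sqrt\alpha$. Choose $C_1$ large and use Markov's inequality and Lemma~\ref{lem:avg}. Then, with conditional probability at least $c/2$, (G3) holds and all blocks in $[K-K_1,K+K_1]$ are good. Every other block is good with conditional probability at least $1-\alpha^2$. Hence
\begin{equation}\label{eq:PG}
\PP(G)\ge c(1-\alpha^2)^{4N}\ge ce^{-\alpha n_0}.
\end{equation}

\paragraph{Step 2: The exchange.}
On $G$ both trajectories are tame. Exchange their noise sequences after time $K$, which is allowed because $X_K=X_K'$. Lemma~\ref{lem:shadow}(b) gives a trajectory that follows $Z$ before time $K$ and $Z'$ afterwards, with boundary data $(\theta_0^s,\theta_{2K}'^{\,u})$. It gives another with the roles reversed. Denote by $\Phi$ the map from the old pair to the new pair.

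By Lemma~\ref{lem:shadow}(a) and (c), the sequence $X_0,\dots,X_{2K}$ and the boundary data are coordinates on tame trajectories. In these coordinates, $\Phi$ is a permutation of the entries. So it is injective and preserves the product of counting and Lebesgue measures. The law of the first trajectory has density
\begin{equation}\label{eq:density}
\varrho(Z_0)\,\prod_{k<2K}P_{\theta_k}(X_k,X_{k+1})\Big/\prod_{i<2N}J_i ,
\end{equation}
and similarly for the second.

\paragraph{Step 3: The exchange reduces the joint density by at most a constant factor.}
Each of the four half-trajectories is replaced by one with the same noise. Its displacement $e_k$ satisfies
\[
\|e_k\|\le CDe^{-b\alpha|k-K|},\qquad\|e_{k+1}-e_k\|\le L\alpha\|e_k\| .
\]
We treat the three factors of \eqref{eq:density} in turn.

The initial points move by at most $Ce^{-3\lambda n_0}$. By (G1), the values of $\varrho$ and $\varrho'$ there decrease by a factor of at most two.

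On a half of $Z$, the logarithm of the product of transition probabilities changes by
\[
\sum_k\langle e_k,M_{k+1}-M_k\rangle+\cO\Big(\sum_k\|e_k\|^2\Big).
\]
The second sum is $\cO(D^2/\alpha)=\cO(1)$. In the first sum, the terms with $|k-K|\ge K_1$ total $\cO(1)$. Sum the remaining terms by parts against $M_k-M_K$. The boundary term at $K$ vanishes, the one at $K\pm K_1$ is $\cO(\alpha^2K_1)$, and the rest is at most $CDY=\cO(1)$. The halves of $Z'$ are treated in the same way.

By Lemma~\ref{lem:shadow}(c), on each half the product of the $J_i$ changes by a bounded factor.

\paragraph{Step 4: Conclusion.}
Steps 2 and 3 show that $c_2\,\Phi_*(\PP|_G)\le\PP$ for some $c_2\in(0,1]$. So the measure $\nu:=\frac{c_2}2\big(\PP|_G+\Phi_*(\PP|_G)\big)$ is dominated by $\PP$, and it has mass $c_2\PP(G)$. The map $\Phi$ exchanges the two endpoints up to a displacement $Ce^{-3\lambda n_0}$ in $\theta$. Hence the $\nu$-integral of $v(Z_{2K})-v(Z'_{2K})$ is at most $Ce^{-2\lambda n_0}$. Its integral against $\PP-\nu$ is at most $1-c_2\PP(G)$. Combine this with \eqref{eq:replace} and \eqref{eq:PG}, and note that $e^{-\lambda n_0}=o(e^{-\alpha n_0})$ as $\alpha\downarrow0$.
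\end{proof}

\subsection{Induction over Scales}

Let $n_i:=3^in_0$, and define
\[
\cH_i:=\{h:\ \osc h\le1,\ \Lip h\le e^{\beta n_i/2}\},\qquad \omega_i(k):=\sup_{h\in\cH_i}\osc Q^kh\le1,\qquad \epsilon_i:=4e^{-\beta n_i/2}.
\]
Let $h\in\cH_i$, shifted so that it takes values in $[0,1]$. Lemma~\ref{lem:smooth}(b) gives $Q^{n_i}h=v+\tilde h$ with $\osc\tilde h\le\epsilon_i$. By \eqref{eq:lip}, $\Lip\tilde h\le e^{\beta n_i}$, so $\tilde h\in\epsilon_i\cH_{i+1}$. If $i\ge1$, then $v\in\cH_{i-1}$, because $\lambda\le\beta/6$. If $i=0$, then $Q^{k_*}v\in(1-p)\cH_0$ by Lemma~\ref{lem:exchange}. Therefore
\begin{align*}
\omega_i(k)&\le\omega_{i-1}(k-n_i)+\epsilon_i\,\omega_{i+1}(k-n_i)&&(i\ge1,\ k\ge n_i),\\
\omega_0(k)&\le(1-p)\,\omega_0(k-n_0-k_*)+\epsilon_0\,\omega_1(k-n_0)&&(k\ge n_0+k_*).
\end{align*}
Put $\kappa:=p/(4k_*)$, so that $\kappa\ge c\alpha e^{-\alpha n_0}/n_0$. We claim that
\begin{equation}\label{eq:super}
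\omega_i(k)\le\exp\big(\kappa(k_*+2n_i-k)\big)\qquad\text{for all }i,k .
\end{equation}
Where the recursions do not apply, the right side is at least one. Elsewhere, induction on $k$ reduces the claim to
\[
e^{-\kappa n_i/3}+\epsilon_ie^{5\kappa n_i}\le1\quad(i\ge1),\qquad(1-p)e^{\kappa(n_0+k_*)}+\epsilon_0e^{5\kappa n_0}\le1 .
\]
Since $\kappa(n_0+k_*)\le p/2$, the first term of each inequality is at most $1-c\alpha e^{-\alpha n_0}$. The second term is at most $4e^{-\beta n_0/4}$. As $n_0\ge\log^2(1/\alpha)$, both inequalities hold for small $\alpha$. This proves \eqref{eq:super}.

In particular, $\omega_0(k)\le e^{1-\kappa k}$. By Kantorovich duality, $W_1(\delta_zQ^k,\delta_{z'}Q^k)\le Ce^{-\kappa k}$ for $z,z'\in B\times\X$. The kernel $Q$ is Feller on this compact set, so it has an invariant law $\upsilon^{(\alpha)}$. By \eqref{eq:ball}, every invariant law is supported in $B\times\X$, so $\upsilon^{(\alpha)}$ is unique. On this set $W_2^2\le CW_1$, which gives \eqref{eq:main} for $\theta\in B$ with rate $\kappa/2$.

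Now take any $\theta\in\R^d$, with the original $g$, and let $c$ be the constant of \eqref{eq:ball}. If $\|\theta\|\le Re^{c\alpha k/2}$, the process is in $B\times\X$ after $\lceil k/2\rceil$ steps, and the bound just proved applies to the remaining steps. Otherwise, \eqref{eq:ball} bounds the left side of \eqref{eq:main} by $C\|\theta\|e^{-c\alpha k/2}$. This proves (i) with $\kappa_\alpha\ge c\alpha e^{-\alpha n_0}/n_0$. For $\alpha\notin\mathcal E$ we have $n_0=\lceil\log^2(1/\alpha)\rceil$, which proves (ii).

For (iii), choose a rational $\eps<\gamma/(d+s+1)$. Integrate \eqref{eq:fourier} against $\upsilon^{(\alpha)}$, with $n=\lfloor\eps^{-1}\log\|\xi\|\rfloor$ and $\|\xi\|$ large. By invariance, the Fourier transform of $\upsilon^{(\alpha)}(\cdot\times\{y\})$ is $\cO(\|\xi\|^{-\gamma/\eps})$. So this measure has a $C^s$ density. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:clt}}

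Convergence of the mean follows from \eqref{eq:main}. The process enters $B\times\X$ in a bounded number of steps, so we may start there. The series $\Psi(z):=\sum_{k\ge0}(\E_z[\theta_k]-\bar\theta_\alpha)$ converges uniformly. So $\Psi$ is continuous and solves $\Psi-Q\Psi=\theta-\bar\theta_\alpha$. Up to a bounded term, $\sum_{k<n}(\theta_k-\bar\theta_\alpha)$ is therefore a martingale with bounded increments. Its conditional covariances are a continuous function of $Z_k$. Their averages converge almost surely to the $\upsilon^{(\alpha)}$-mean of that function, by Breiman's law of large numbers for Feller chains on a compact space with a unique invariant law \cite{Breiman}. The martingale central limit theorem completes the proof. \hfill$\square$

\end{document}
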